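# Breit–Wigner law for bouncing-ball states in a stadium billiard of random length

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bouncing-ball states of the stadium are the standard example of localized states in a chaotic spectrum. Their coupling to the other states is usually a fitted parameter of a random matrix model. Here it is derived from the Helmholtz equation, for the Dirichlet quarter stadium averaged over the length of its straight part. We prove that the product state with quantum numbers $(m,n)$, $m=o(\sqrt n)$, has a Breit–Wigner strength function as $n\to\infty$, with width of exact order $m^2/\sqrt n$. For $m=o(n^{1/4})$ and most lengths, the state is close to a single eigenstate. Its level shift is then Cauchy distributed, and the mean density of the other levels has no hole at its energy. There are of order $E^{3/4}$ product states below energy $E$ with $m\le c_0\sqrt n$, $c_0$ small. The mean number of these that dominate an eigenstate whose level lies within distance one of a smooth quantization rule is of exact order $E^{5/8}$.

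## I. INTRODUCTION

Almost all eigenstates of a chaotic billiard spread uniformly over the table [1], and its levels are believed to obey random matrix statistics [2]. The stadium also supports a sparse family of very different states [3]. They follow the orbits bouncing between the parallel walls and resemble eigenstates of a rectangle, with $n$ half waves across the table and $m\ll n$ along it.

Tekur, Kumar and Santhanam [4] asked how such a localized level is correlated with its neighbours. They solved a $3\times3$ random matrix model with a coupling constant $k$, fitted $k$ to several spectra including that of the quarter stadium, and argued that the fitted value survives the semiclassical limit. This leaves open what the coupling is in an actual billiard, and whether a statistical law for it follows from the wave equation.

The existing predictions are semiclassical or numerical. Adiabatic and EBK-type quantization [5–7] suggest that the stadium has of order $E^{3/4}$ bouncing-ball states below energy $E$. Löck, Bäcker and Ketzmerick [8] used a random wave model to obtain a decay rate of order $m^2/\sqrt n$, and a count $E^{5/8}$, for billiards whose straight wall ends in a right-angled corner. For the stadium their data suggested a faster decay, close to $1/n$, and supported the exponent $3/4$.

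The rigorous results concern the existence of localized states. Hassell [9] proved that almost every stadium has eigenstates which do not equidistribute; see also [10]. For almost every member of a family of stadia, Li and Zworski [11] obtained eigenstates concentrating entirely on bouncing-ball orbits. They note that their argument does not identify an individual eigenstate with a given quasimode. To our knowledge, neither the size of the coupling nor a limit law for it has been established.

In this work both are obtained, with no random matrix assumption. As in [9], the only averaging is over the length of the billiard. Section II reduces the problem to an estimate for waves in the circular cap. Section III derives the Breit–Wigner law, whose width turns out to decay as $n^{-1/2}$ in the stadium too. Section IV treats individual eigenstates, their neighbours and their number. The cap estimate is proved in the Appendices.

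## II. BILLIARD MODEL

The billiard is
$$\Omega_t=\{-t<x<1,\ 0<y<h(x)\},\qquad h(x)=\sqrt{1-x_+^2},$$
where $x_+=\max(x,0)$. It consists of a rectangle $R_t$ and a quarter disc $W$. Let $E_i,\varphi_i$ be its Dirichlet levels and real orthonormal eigenstates, chosen measurably in $t$. Odd reflection turns them into eigenstates of the full stadium.

The length $t$ is uniform on a fixed compact interval $J\subset(0,\infty)$ of positive length, and $\langle\cdot\rangle$ denotes the average. Constants $c,C>0$ may depend on $J$. Throughout,
$$\lambda=\pi n,\qquad \ell=\lambda^{-1/2}.$$
The product states, extended by zero to $W$, and their energies are
$$\phi_{mn}=\frac2{\sqrt t}\sin\frac{m\pi(x+t)}t\,\sin n\pi y,\qquad E_{mn}=\lambda^2+\frac{\pi^2m^2}{t^2}.$$
With $w_i=|(\varphi_i,\phi_{mn})|^2$, the rescaled strength function is the probability measure
$$\nu_t=\sum_iw_i\,\delta_{(E_i-E_{mn})/\Gamma},\qquad \Gamma=\Gamma_{mn}=\frac{2\pi^2m^2\ell}{t^3}=\frac{2\pi^{3/2}}{t^3}\frac{m^2}{\sqrt n}.\tag1$$

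The average will be taken by moving $t$ into the complex plane. Fix $J'=[t_1,t_2]\subset(0,\infty)$ containing $J$ in its interior. Let $T=\{\operatorname{Re}t\in J',\ 0\le\operatorname{Im}t\le h_0\}$, with $h_0\le1$ small.

Consider solutions of $-\Delta u=Eu$, where $E$ is complex, $|E-\lambda^2|\le\varepsilon\lambda$ and $\varepsilon$ is small. For $x<0$ write
$$u=\sum_{j\ge1}u_j(x)\sqrt2\sin j\pi y,\qquad u_j''+k_j^2u_j=0,\qquad k_j^2=E-\pi^2j^2.$$
The channels $j<n$ are *open*, and we take $\operatorname{Re}k_j>0$ for them. The channel $j=n$ is *slow*, and the channels $j>n$ are *closed*.

A *wave* is an $H^1$ solution in $\Omega_{t_1/2}$ which vanishes on $y=0$ and $y=h(x)$, and which satisfies $u_j(-t)=0$ in all closed channels for some $t\in T$. This makes sense because each $u_j$ is entire. Its size at the mouth of the cap is measured by
$$\mathcal F=\sum_j\mathcal F_j,\qquad \mathcal F_j=\omega_j|u_j(0)|^2+\omega_j^{-1}|u_j'(0)|^2,$$
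where $\omega_j=\omega(\pi j)$ and
$$\omega(\eta)=\sqrt\lambda\,\min\{\lambda,\ 1+|\eta-\lambda|,\ 1+|\eta+\lambda|\}^{1/2}.$$
Thus $\omega_n=1/\ell\le\omega_j\le\lambda$, and $\omega_j\asymp|k_j|$ for $j\le2n$, $j\ne n$.

**Proposition.**

*(a) For small $\varepsilon$ and large $n$, every wave satisfies*
$$\lambda\|u\|_W^2\le C\mathcal F,\qquad \mathcal F\le C\sum_{j<n}\mathcal F_j.\tag2$$

*(b) For each $\delta>0$ there is $Q$ such that, if $n>Q$ and $\varepsilon\le1/Q$, every wave satisfies*
$$\sum_{j\ge n}\mathcal F_j\le\delta\mathcal F+Q\sum_{n-Q\le j<n}\mathcal F_j.\tag3$$

*(c) There is an absolute constant $a_*\in\mathbb C$ with the following property. Take a sequence of waves with $n\to\infty$, $\varepsilon\to0$, $\mathcal F=O(\ell)$ and $u_n'(0)=1$. Suppose that $u_{n-q}'(0)=-(i+o(1))k_{n-q}u_{n-q}(0)$ for each fixed $q\ge1$. Then $u_n(0)/\ell\to-a_*$.*

The second bound in (2) says that the cap cannot reflect the slow channel without exciting open ones. It is the reason why the width below is nonzero.

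## III. DISTRIBUTION OF LEVEL SHIFTS

**Theorem 1.** *The constant $a_*$ has positive imaginary part. If $n\to\infty$ and $1\le m=o(\sqrt n)$, then, weakly,*
$$\langle\nu_t\rangle\longrightarrow\frac1\pi\,\frac{\operatorname{Im}a_*}{(s+\operatorname{Re}a_*)^2+(\operatorname{Im}a_*)^2}\,ds.\tag4$$

The proof uses the principle, familiar from the Poisson kernel of chaotic scattering [12], that averaging an analytic amplitude amounts to opening the system.

### A. Scattering length of the cap

Fix $\varepsilon$ small and then take $n$ large. We work in the region
$$t\in T,\qquad|E-\lambda^2|\le\varepsilon\lambda,\qquad\operatorname{Im}E>-\varepsilon\lambda\operatorname{Im}t.\tag5$$
Put $\theta=\min(1,\operatorname{Im}t/\ell)$, so that $\operatorname{Im}t\le\theta$. The condition $u_j(-t)=0$ reads $u_j'(0)=Z_ju_j(0)$, where $Z_j=k_j\cot k_jt$. By Green's formula in $W$, the currents $I_j=\operatorname{Im}(\bar u_ju_j')(0)$ satisfy
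$$\sum_jI_j=\operatorname{Im}E\,\|u\|_W^2.$$

In a closed channel, $\operatorname{Im}Z_j\le0$ when $t$ is real and $\operatorname{Im}E\ge0$. Also $|\partial_tZ_j|\le Ce^{-c|k_j|}$ and $|\partial_EZ_j|\le C/|k_j|\le C\omega_j/\lambda$. Hence $\operatorname{Im}Z_j\le C\varepsilon\omega_j\operatorname{Im}t$ in the region (5). With (2), this gives for every wave
$$\sum_{j\le n}I_j\ge-C\varepsilon\theta\mathcal F.\tag6$$

In an open channel let $p=k_jt$. Since $\operatorname{Im}k_j=\operatorname{Im}E/(2\operatorname{Re}k_j)$, condition (5) implies
$$\operatorname{Im}p\ge\tfrac12\operatorname{Re}k_j\operatorname{Im}t+|\operatorname{Im}k_j|\operatorname{Re}t>0.$$
For $u_j=\sin k_j(x+t)$ one computes
$$2I_j=\operatorname{Im}k_j\sin(2\operatorname{Re}p)-\operatorname{Re}k_j\sinh(2\operatorname{Im}p),\qquad \mathcal F_j\asymp|k_j|\cosh(2\operatorname{Im}p).$$
The second term of $2I_j$ dominates the first, so
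$$-I_j\ge c\theta\mathcal F_j\qquad\text{if }j<n\text{ and }u_j(-t)=0.\tag7$$

Suppose now that $u_j(-t)=0$ for all $j\ne n$. Equations (2), (6) and (7) give
$$I_n\ge c\theta\mathcal F.\tag8$$
For real $t$ we also have $I_n\ge\operatorname{Im}E\,\|u\|^2_W$. In either case $I_n>0$ unless $u=0$.

There is exactly one such wave with $u_n'(0)=1$, and it is analytic in $(t,E)$. Indeed, the problem corresponds to the form
$$\int_W(\nabla u\cdot\nabla\bar v-Eu\bar v)+\sum_{j\ne n}Z_ju_j(0)\overline{v_j(0)}$$
on $H^1(W)$ functions vanishing on the walls. For $j>n$ we have $\operatorname{Re}Z_j>0$ and $Z_j=O(j)$, so the form is coercive up to a compact term. We have just proved uniqueness, and the Fredholm alternative gives existence.

For this wave define $\alpha(t,E)=-u_n(0)/\ell$. Then $I_n=\ell\operatorname{Im}\alpha$ and $\mathcal F_n=\ell(1+|\alpha|^2)$, so (8) becomes
$$\operatorname{Im}\alpha\ge c\theta\mathcal F/\ell\ge c\theta(1+|\alpha|^2).\tag9$$
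If $\operatorname{Im}t\ge\ell$, it follows that $|\alpha|\le C$ and $\mathcal F\le C\ell$. For fixed $\operatorname{Im}t>0$ we also have $\cot k_jt\to-i$ in the open channels. Proposition (c) therefore gives
$$\alpha(t,E)\to a_*\qquad\text{if }\operatorname{Im}t>0\text{ is fixed and }E=\lambda^2+o(\lambda).\tag{10}$$
By (9), $\operatorname{Im}a_*>0$.

### B. Average over the length

Let $G(t,z)=\int(s-z)^{-1}d\nu_t(s)$ for $\operatorname{Im}z>0$, and set $E=E_{mn}+\Gamma z$. Write $\chi=\sqrt{2/t}\,\sin(m\pi(x+t)/t)$. The slow channel of $(-\Delta-E)^{-1}\phi_{mn}$ is
$$v=\frac{\chi}{E_{mn}-E}+A\sin k_n(x+t),$$
where $A$ is fixed by $v(0)=-\ell\alpha v'(0)$. We use $\chi'(0)^2=\Gamma/\ell$ and
$$(E_{mn}-E)\int_{-t}^0\chi\sin k_n(x+t)\,dx=-\chi'(0)\sin k_nt.$$
The result is the exact formula
$$G=-\frac1z+\frac{\alpha\beta}{z^2(\alpha+\beta)}=\frac{\beta-z}{z^2}-\frac{\beta^2}{z^2(\alpha+\beta)},\qquad\beta=\frac{\tan k_nt}{\ell k_n}.\tag{11}$$
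Since $k_nt=m\pi\sqrt{1+2\ell z/t}$,
$$\beta=z\,[1+O(\ell|z|+m^2\ell^2|z|^2)]\qquad\text{when }m\ell|z|\le c.\tag{12}$$

We continue (11) to $t\in T$, holding either $z$ or $\zeta=\Gamma z$ constant. In both cases $|E-\lambda^2|+|dE/dt|\le Cm^2$ in the range of (12). So (5) holds if $m\le c_0\sqrt n$ with $c_0$ small.

*Proof of Theorem 1.* Fix $z$. By (12), $\beta\to z$ uniformly on $T$, and $\operatorname{Im}\alpha\ge0$. Thus $G$ is analytic and uniformly bounded on $T$. Replace the path $J$ by the other three sides of the rectangle of height $h_0$ over $J$. Equation (10) and bounded convergence give $\langle G\rangle\to-1/(z+a_*)$. This is the Stieltjes transform of (4). ∎

## IV. APPLICATIONS TO THE SPECTRUM

### A. Individual eigenstates

A narrow strength function could still be shared among several nearly degenerate levels. The next result excludes this for most lengths whenever $\Gamma$ is small compared with the mean spacing, which is of order one. Let $E_{\rm loc}$ be a level with the largest overlap $w_i$.

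**Theorem 2.** *For all $m,n\ge1$,*
$$\big\langle1-\max_iw_i\big\rangle\le C\,m\,n^{-1/4}.\tag{13}$$
*If $n\to\infty$ and $m=o(n^{1/4})$, then $(E_{\rm loc}-E_{mn})/\Gamma$ converges in distribution to the Cauchy law (4).*

Cauchy laws for level shifts are known from random matrix models of chaos-assisted tunnelling [13].

*Proof.* Put $\eta=m\sqrt\ell$. We may assume that $\eta$ is small, since otherwise (13) is trivial. Take $E=E_{mn}+\zeta$ with $\zeta\neq0$ constant and $|\operatorname{Re}\zeta|\le\operatorname{Im}\zeta\le c$. For small $c$ and $h_0$, (12) gives $\operatorname{Im}\beta\ge|z|/2$ and $|\beta|\le2|z|$ on $T$.

*Tails.* Let $\zeta=i\eta$, so that $|z|\asymp1/\eta$. The function
$$1+zG=\frac\beta z\,\frac{\alpha}{\alpha+\beta}$$
is bounded on $T$, and it is $O(\eta)$ where $\operatorname{Im}t\ge\ell$. Deforming the path and taking real parts gives
$$\Big\langle\sum_iw_i\frac{(E_i-E_{mn})^2}{(E_i-E_{mn})^2+\eta^2}\Big\rangle\le C(\ell+\eta)\le C\eta.\tag{14}$$

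*Open channels.* For $j<n$, consider the wave with $u_j(-t)=1$ whose other channels, including the slow one, vanish at $-t$. It has $I_n=-\ell\operatorname{Im}\beta\,|u_n'(0)|^2\le0$. The same sign holds for the homogeneous problem, so Sec. III A gives uniqueness, existence and analyticity.

Let $M_j=u_j'(-t)$, and let $d_{ij}$ be the derivative at $-t$ of the $j$th channel of $\varphi_i$. For real $t$, Green's formula gives
$$\operatorname{Im}M_j=\operatorname{Im}E\,\|u\|^2_{\Omega_t}=\sum_i\frac{d_{ij}^2\operatorname{Im}E}{|E_i-E|^2}.$$

For complex $t$ write $u_j=e^{ik_j(x+t)}+B\sin k_j(x+t)$. At $x=0$ the exponential has modulus at most $\tau=e^{-c\operatorname{Im}t/\ell}$. Let $S$ be the sum of $\mathcal F_{j'}$ over open channels, with this exponential omitted. Equations (2), (6), (7) and $I_n\le0$ give
$$c\theta S\le C\tau\sqrt{|k_j|S}+C\tau^2|k_j|.$$
Since $S\ge c|k_j||B|^2$, we obtain
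$$|M_j-ik_j|\le C|k_j|\,\theta^{-1}e^{-c\operatorname{Im}t/\ell}.\tag{15}$$

Define
$$\rho_i=\sum_{j<n}\frac{d_{ij}^2}{\pi^2(n^2-j^2)},\qquad\text{and note that}\quad\sum_{j<n}\frac{k_j}{\pi^2(n^2-j^2)}\to\frac12 .$$
Integrate $M_j$ over $J'$ against a real polynomial $P$ vanishing at $t_1$ and $t_2$. Move the path to the other sides of $T$, where $P/\theta$ is bounded. By (15), uniformly in $\zeta$,
$$\int_{J'}P(t)\sum_i\frac{\rho_i\operatorname{Im}\zeta}{|E_i-E_{mn}-\zeta|^2}\,dt\longrightarrow\frac12\int_{J'}P(t)\,dt.\tag{16}$$
The choice $P=(t-t_1)(t_2-t)$, $\zeta=i\eta$ gives
$$\Big\langle\sum_{|E_i-E_{mn}|\le\eta}\rho_i\Big\rangle\le C\eta.\tag{17}$$

*Mass of one eigenstate.* Let $|E_i-E_{mn}|\le s_0$, with $s_0$ a small constant. The mass of $\varphi_i$ has three parts.

- The slow channel is a multiple of $\sin k_n(x+t)$, which makes an angle $O(|E_i-E_{mn}|)$ with $\chi$. Its mass is $w_i[1+O((E_i-E_{mn})^2)]$.
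- The open channels are $d_{ij}k_j^{-1}\sin k_j(x+t)$. Their mass is $(t/2+o(1))\rho_i$.
- A closed channel has mass at most $C\mathcal F_j/\lambda$. By (2) and $\omega_j\le\lambda$, the closed channels and the cap together carry at most $C\mathcal F/\lambda\le C\rho_i$.

Hence $1-w_i\le C\rho_i+C\eta^2$ when $|E_i-E_{mn}|\le\eta$. Insert this in
$$1-\max_iw_i\le\sum_iw_i(1-w_i),$$
and use (17) inside the window and (14) outside it. This proves (13). The limit law follows from (13) and Theorem 1. ∎

### B. Neighbouring levels

**Theorem 3.** *There is $s_0>0$ such that, if $n\to\infty$ and $m=o(n^{1/4})$, then vaguely on $|s|<s_0$*
$$\Big\langle\sum_i\|\varphi_i\|_{R_t}^2\,\delta(s-E_i+E_{mn})\Big\rangle\longrightarrow\delta(s)+\frac{\langle t\rangle}{4\pi}.\tag{18}$$
*The term $\delta(s)$ is the contribution of the single level $E_{\rm loc}$.*

The background in (18) is Weyl's density for the rectangle. Since the weights are at most one, the unweighted mean density of the other levels is asymptotically at least $\langle t\rangle/4\pi$, arbitrarily close to $s=0$. In this sense there is no correlation hole on the scale of the mean spacing.

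*Proof.* Use the three parts of the mass listed above. By (14), the slow channel contributes $\delta(s)$. By (13), all of this comes from one level.

By (16) and positivity, we may replace $P$ there by $t\mathbf 1_J/(2|J|)$. So the Poisson integrals of the measures $\langle\frac t2\sum_i\rho_i\delta_{E_i-E_{mn}}\rangle$ tend to $\langle t\rangle/4$ on an open set of $\zeta$. By Harnack's principle they do so on the whole upper half plane. These measures therefore tend vaguely to $\langle t\rangle\,ds/4\pi$.

By (3), the closed channels of $\varphi_i$ carry at most
$$C\delta\rho_i+C_\delta\lambda^{-3/2}\sum_{n-Q\le j<n}d_{ij}^2 .$$
For these $j$, (15) and the same deformation bound the mean sum of $d_{ij}^2$ over the window by $C_\delta\lambda^{1/2}$. Since $\delta$ is arbitrary, the closed channels contribute nothing. ∎

### C. Number of bouncing-ball levels

It was proposed in [4] that localized levels be identified from adiabatic energies, without computing eigenstates. We determine how many can be located in this way.

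Call $\widetilde E_{mn}=E_{mn}+\Gamma_{mn}\sigma_{mn}(t)$ a *smooth quantization rule* if the real functions $\sigma_{mn}$ and $\sigma_{mn}'$ are uniformly bounded on $J$. Examples are $E_{mn}$ itself and the levels of a rectangle lengthened by a fixed multiple of $n^{-1/2}$.

Let $\mathcal N(\Lambda)$ count the pairs with $m\le c_0\sqrt n$ and $E_{mn}\le\Lambda$ for which some eigenstate has both $w_i>1/2$ and $|E_i-\widetilde E_{mn}|\le1$. Different pairs give different eigenstates, because the $\phi_{mn}$ are orthonormal.

**Theorem 4.** *For each smooth quantization rule there are $c_0,c,C>0$ such that, for large $\Lambda$,*
$$c\,\Lambda^{5/8}\le\langle\mathcal N(\Lambda)\rangle\le C\,\Lambda^{5/8}.$$
*Moreover, for almost every $t$ there is an orthonormal sequence of eigenstates whose distance to the product states tends to zero, with at least $c\Lambda^{5/8}/\log^2\Lambda$ members below each large $\Lambda$.*

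*Proof.* By (13) and (14), each pair with $m\le cn^{1/4}$ is counted with probability at least $1/2$. Summing over $n\le c\sqrt\Lambda$ gives the lower bound.

For the upper bound let $n^{1/4}\le m\le c_0\sqrt n$. Consider an interval $I\subset J$ of length $\ell$, and let $\sigma_0$ be a value of $\sigma_{mn}$ on it. If the pair is counted at $t\in I$, then
$$\tfrac12<\nu_t[\sigma_0-\eta',\sigma_0+\eta']\le2\eta'\operatorname{Im}G(t,\sigma_0+i\eta'),\qquad\eta'=\frac{C}{m^2\ell}.$$
Here $z=\sigma_0+i\eta'$ is bounded. For real $t$ we have $\operatorname{Im}\beta>0$, so (12) and Cauchy's estimate give $\operatorname{Im}\beta\ge-C\operatorname{Im}t$. By (9) and (11), $|G|\le C/\theta$ for $0<\operatorname{Im}t\le\ell$.

Let $[t',t'']$ be concentric with $I$ and three times as long. Integrate $\ell^{-2}(t-t')(t''-t)G$ over it and move the path up to height $\ell$. The integrand is bounded on the new path, so $\int_I\operatorname{Im}G\,dt\le C\ell$. Covering $J$ by such intervals, we find that the pair is counted with probability at most $C\sqrt n/m^2$. Summing over $m$, each $n$ contributes at most $Cn^{1/4}$, which gives the upper bound.

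Finally, take the blocks $2^r\le n<2^{r+1}$, $m\le2^{r/4}r^{-2}$. By (13), the block average of $1-\max_iw_i$ has mean $O(r^{-2})$. It therefore tends to zero for almost every $t$. Keep the better half of each block. An eigenstate with $w_i>1/2$ has $E_i\le2\|\nabla\phi_{mn}\|^2=2E_{mn}$, and the count follows. ∎

## V. CONCLUSION

For the quarter stadium of random length, the coupling of a bouncing-ball state with $m=o(\sqrt n)$ is governed by one absolute constant $a_*$ and the scale $m^2/\sqrt n$. Through the golden rule this corresponds to $k\asymp mn^{-1/4}$ in the model of [4]. On that reading the coupling decays as $E^{-1/8}$ along a series of fixed $m$, and it survives the semiclassical limit when $m\asymp n^{1/4}$.

Several questions remain open. The constant $a_*$ is characterized in Appendix B, but we have no closed form for it. Theorem 3 concerns a mean density, whereas the full spacing ratio distribution would require the local statistics of the chaotic levels. The upper bound in Theorem 4 uses both the condition on the level and $m\le c_0\sqrt n$. Whether the exponent is still $5/8$ when states are counted by overlap alone is not settled here.

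## Appendix A: Waves in the cap

Reflect $u$ oddly in $y$. The cap becomes the right half $D_+$ of the unit disc $D$. The wall is $C^{1,1}$, so $u$ is $H^2$ up to the wall. Write $g$ for its outward normal derivative and $N=\|u\|_{D_+}$.

### 1. Weighted traces

Put $\|f\|_\pm^2=\int\omega^{\pm1}|\hat f|^2d\eta$. We use the theorem of Hunt, Muckenhoupt and Wheeden [14]: if the product of the averages of $\omega$ and $1/\omega$ over every interval is at most $K$, then the Hilbert transform is bounded on $L^2(\omega^{\pm1})$, with norm depending only on $K$.

Our weight satisfies this uniformly in $\lambda$, because it is the minimum of three weights that do. So multiplication by $\mathbf 1=\mathbf 1_{[-1,1]}$ is bounded in both norms. For $f=\sum f_je^{i\pi jy}$, multiplying first by a smooth cutoff gives
$$\|\mathbf 1f\|_\pm^2+\|\mathbf 1yf\|_\pm^2\le C\sum_j\omega(\pi j)^{\pm1}|f_j|^2.\tag{A1}$$

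Next, every $v\in H^2(\mathbb R^2)$ satisfies
$$\|v(0,\cdot)\|_+^2+\|v_x(0,\cdot)\|_-^2\le\frac C\lambda\Big(\|(\Delta+\lambda^2)v\|^2+\lambda^2\|v\|^2\Big).\tag{A2}$$
This follows from Cauchy–Schwarz in the variable $\xi$ dual to $x$. With $b=\lambda^2-\eta^2$, the two integrals needed are
$$\int\frac{d\xi}{(\xi^2-b)^2+\lambda^2}=\frac\pi\lambda\operatorname{Re}(b+i\lambda)^{-1/2}\le\frac C{\lambda\omega},$$
$$\int\frac{\xi^2d\xi}{(\xi^2-b)^2+\lambda^2}=\frac\pi\lambda\operatorname{Re}(b+i\lambda)^{1/2}\le\frac{C\omega}\lambda.$$

### 2. Multiplier identities

We use Rellich's identity, which was applied to the stadium in [15]. Let $\mathcal L=|\nabla u|^2-\operatorname{Re}E\,|u|^2=\frac12\Delta|u|^2$. For a real vector field $Y$,
$$\operatorname{div}\big[2\operatorname{Re}(\overline{Yu}\,\nabla u)-\mathcal LY\big]=2\operatorname{Re}\sum_{a,b}\partial_aY_b\,\partial_au\,\overline{\partial_bu}-\mathcal L\operatorname{div}Y+2\operatorname{Im}E\,\operatorname{Im}(u\overline{Yu}).\tag{A3}$$
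On the wall, the flux is $|g|^2$ times the normal component of $Y$.

Green's formula gives $\|\nabla u\|^2\le C(\lambda^2N^2+\mathcal F)$. Hence the last term of (A3) integrates to $O(\varepsilon(\lambda^2N^2+\mathcal F))$. Up to this error, the fields $\partial_x$, $x\partial_x$ and $x^2y\partial_y$ on $D_+$ give
$$\int x|g|^2=\int_{x=0}\big(|u_x|^2-|u_y|^2+\operatorname{Re}E\,|u|^2\big)\le C\lambda\mathcal F,$$
$$2\|u_x\|^2=\int x^2|g|^2-\operatorname{Re}\int_{x=0}\bar uu_x,$$
$$2\|xu_y\|^2=\int x^2y^2|g|^2+N^2-4\operatorname{Re}\int_{D_+}xy\,u_x\bar u_y.$$
Used in turn, these bound the angular derivative:
$$\|xu_y-yu_x\|^2\le C\lambda\mathcal F+C(\varepsilon\lambda^2+1)N^2.\tag{A4}$$

### 3. Mass in the cap

Extend $u|_{D_+}$ by zero to a function $\tilde u$ on $D$, and expand it in angular momenta $l$. Fix a small $\delta$. Call $l$ *resonant* if $|l|\le\delta\lambda$ and the Dirichlet disc has a level of angular momentum $l$ within $\delta\lambda$ of $\lambda^2$.

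*Large $l$.* Integrate by parts in the angle. The modes $|l|>\delta\lambda$ have total mass at most
$$C(\delta\lambda)^{-2}\|xu_y-yu_x\|^2+C(\delta\lambda)^{-1}\|u(0,\cdot)\|^2\le C_\delta\big[\mathcal F/\lambda+(\varepsilon+\lambda^{-2})N^2\big].\tag{A5}$$

*Small nonresonant $l$.* Let $f$ consist of such modes, with $\|f\|=1$. Solve $(\Delta+\lambda^2)v=f$ with $v=0$ on $\partial D$. Then $\|v\|\le1/(\delta\lambda)$, and the identity
$$\int_{\partial D}|v_r|^2=2\lambda^2\|v\|^2+2\operatorname{Re}\int_Df\,r\bar v_r$$
bounds $v_r$ on the circle by $C_\delta$.

Continue each mode to $1\le r\le2$ by Bessel's equation. There the energy $|v_l'|^2+(\lambda^2-l^2/r^2)|v_l|^2$ grows at most by a constant factor. After a smooth radial cutoff we obtain $v\in H^2(\mathbb R^2)$ with $\|(\Delta+\lambda^2)v\|+\lambda\|v\|\le C_\delta$. Green's formula on $D_+$, with (A1) and (A2), gives
$$\Big|\int_{D_+}uf\Big|\le\varepsilon\lambda N\|v\|+\Big|\int_{x=0}(uv_x-u_xv)\,dy\Big|\le C_\delta\big(\varepsilon N+\sqrt{\mathcal F/\lambda}\big).$$
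So these modes also obey the final bound in (A5).

*Resonant $l$.* We show that a function supported in a half disc cannot consist mainly of resonant modes. Debye's formula states that, uniformly for $0\le l\le s/2$,
$$J_l(s)=\sqrt{2/\pi}\,(s^2-l^2)^{-1/4}\Big[\cos\big(\sqrt{s^2-l^2}-l\arccos\tfrac ls-\tfrac\pi4\big)+O(s^{-1})\Big].$$
Put
$$\Phi(l)=\sqrt{\lambda^2-l^2}+l\arcsin(l/\lambda)-\lambda-\pi/4.$$
A resonant $J_{|l|}$ has a zero within $\delta$ of $\lambda=\pi n$. Hence $|\cos\Phi(l)|\le2\delta$ for resonant even $l$, and $|\sin\Phi(l)|\le2\delta$ for resonant odd $l$.

For $q\ge0$, consider the disjoint intervals $K_q=\{l>0:|\Phi(l)-q\pi/2|\le\pi/8\}$ and their mirror images. Since $\Phi+\pi/4\asymp l^2/\lambda$ and $\Phi'=\arcsin(l/\lambda)$, we have $\Phi'\asymp1/L_q$ on $K_q$, where $L_q=\sqrt{\lambda/(q+1)}$. The intervals meeting $|l|\le\delta\lambda$ have $L_q\ge c/\delta$.

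All resonant odd $l$ lie in such intervals with $q$ even. Each of these intervals contains at least $cL_q$ odd integers, of which at most $C\delta L_q$ are resonant. It lies at distance at least $cL_q$ from every resonant even $l$.

Measure angles from the $y$ axis, and let $e$ be the sequence of even coefficients of $\tilde u$ on a circle. Because $\tilde u=\operatorname{sgn}(x)\tilde u$, the odd coefficients are $\mathsf He$, where $\mathsf H$ is an isometry with kernel $\pm2/(\pi i(l-l'))$. Let $e^0$ be the resonant part of $e$. For odd $l,l'$ in one of the above intervals,
$$|\mathsf He^0(l)-\mathsf He^0(l')|\le C\sum_{l''}\frac{L_q|e^0(l'')|}{L_q^2+|l''-l'|^2}\le C\,\mathsf Me^0(l'),$$
where $\mathsf M$ is the Hardy–Littlewood maximal operator, which is bounded on $\ell^2(\mathbb Z)$. Averaging over $l'$ and summing over resonant $l$ gives
$$\sum_{l\ \rm resonant}|\mathsf He^0(l)|^2\le C\delta\big(\|\mathsf He^0\|^2+\|\mathsf Me^0\|^2\big)\le C\delta\|e\|^2.$$
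Fix $\delta$ with $C\delta\le1/4$. Then
$$\|e\|=\|\mathsf He\|\le\tfrac12\|e\|+\|e-e^0\|+\|(\mathsf He)_{\rm nonresonant}\|.$$
After integrating over the radius, $N^2$ is at most a constant times the nonresonant mass, which obeys (A5). For small $\varepsilon$ and large $n$ the $N^2$ term there can be absorbed. This proves $\lambda N^2\le C\mathcal F$, the first bound in (2).

### 4. Normal derivative and closed channels

Fix $R$ with $1\le R\le\varepsilon^{-1/2}$ and take $n$ large. Solving the channel equations shows that $\mathcal F$, evaluated at any $x\in[-R\ell,0]$ instead of at $0$, is at most $CR^2\mathcal F$. This strip therefore carries mass at most $CR^3\mathcal F/\lambda$.

Apply (A3) with $Y=x\partial_x+y\partial_y$ on $\{x>-R\ell\}$. The normal component of $Y$ on the wall is one. On the left side there are two terms,
$$2\operatorname{Re}\int y\bar u_yu_x\qquad\text{and}\qquad R\ell\int\big(|u_x|^2-|u_y|^2+\operatorname{Re}E\,|u|^2\big).$$
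Both are $O(R^2\lambda\mathcal F)$. For the first we use (A1), and for both we use $j|u_j|\asymp|u_j'|$ when $j>2n$. Therefore
$$\lambda^2\|u\|^2_{\{x>-R\ell\}}+\int_{x>-R\ell}|g|^2\le CR^3\lambda\mathcal F.\tag{A6}$$

For $j=n+q$ with $q\ge1$, put $\kappa=\sqrt{\pi^2j^2-E}$. Then $\operatorname{Re}\kappa\asymp|\kappa|\asymp\sqrt{jq}$. Green's formula in $W$ gives
$$(1+\tanh\kappa t)\,u_j'(0)=\int_{\rm arc}g\,e^{-\kappa x}\sqrt2\sin j\pi y\;ds.$$
At arclength $s$ from the junction, $x\ge2s/\pi$ and $|\sin j\pi y|\le Cjs^2$. Hence $|u_j'(0)|^2\le C\lambda\mathcal F\,j^2|\kappa|^{-5}$, and
$$\mathcal F_{n+q}\le Cq^{-5/2}\mathcal F.\tag{A7}$$

## Appendix B: The limit problem at the junction

### 1. A kicked particle

On the scale $x=\ell X$ the billiard becomes a paraxial resonator in the sense of Fox and Li [16]. Take a sequence of waves with $n\to\infty$, $\varepsilon\to0$ and $\mathcal F=O(\ell)$. Extend $u$ by zero beyond the wall, and set
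$$\Psi^{(n)}(X,y)=\sqrt2\,i\,\ell^{-1}e^{-i\lambda y}u(\ell X,y),\qquad\gamma^{(n)}(X)=\sqrt2\,i\,\ell\,g\,\frac{ds}{dx},$$
with $g$ evaluated on the upper wall at $x=\ell X$. On bounded sets of $X$, as distributions,
$$\big[\partial_X^2+2i\partial_y+\ell^2(\partial_y^2+E-\lambda^2)\big]\Psi^{(n)}=\gamma^{(n)}\big(e^{i\lambda h}\delta_{y=-h}-e^{-i\lambda h}\delta_{y=h}\big).$$
Here $\lambda h(\ell X)=\pi n-X_+^2/2+o(1)$ locally uniformly.

By (A6), along a subsequence $\Psi^{(n)}$ and $\gamma^{(n)}e^{-i\lambda h}/2i$ converge weakly in $L^2_{\rm loc}$, to $\Psi$ and $\psi$ respectively. The limits have squared norms $O(R^3)$ on $\{X>-R\}$, and $\Psi$ vanishes for $|y|>1$. Write
$$U^s=e^{is\partial_X^2},\qquad U=U^1,\qquad V=e^{-iX_+^2}.$$
Solving the limiting equation by Fourier transform in $X$ gives
$$\Psi(\cdot,y)=U^{(y+1)/2}V\psi\quad(|y|<1),\qquad\psi=UV\psi.\tag{B1}$$

For $X<0$ we have
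$$\Psi=\sum_{q\in\mathbb Z}\Psi_q(X)e^{-i\pi qy},\qquad\Psi_q''+2\pi q\Psi_q=0.\tag{B2}$$
Here $\Psi_q=\lim\ell^{-1}u_{n-q}(\ell X)$, and the Cauchy data at $X=0$ converge as well. Put $P_q=\sqrt{2\pi q}$. By (A7), the closed channels are
$$\Psi_{-q}=c_qe^{P_qX},\qquad c_q=O(q^{-3/2})\qquad(q\ge1).\tag{B3}$$
A pair $(\Psi,\psi)$ satisfying the norm bounds and (B1)–(B3) will be called a *limit wave*. Limit waves form a linear space.

### 2. Uniqueness

**Lemma 1.** *A limit wave with $\Psi_q=0$ for all $q\ge1$ is zero.*

*Proof.* Write $\Psi_0=AX+B$. Let $\vartheta$ be smooth, equal to $\Psi_0$ for $X\le-2$ and to zero for $X\ge-1$. Let $\mathcal H=\{f:f',Xf\in L^2(\mathbb R)\}$. The function
$$U^s\vartheta-\vartheta=i\int_0^sU^{s'}\vartheta''ds'$$
is Schwartz, and $V\vartheta=\vartheta$. So $U^{\pm1}$ and $V$ preserve $\vartheta+\mathcal H$.

*Step 1: $\psi\in\vartheta+\mathcal H$.* By (B3), on the negative half line $\psi-\vartheta$ is in $H^1$ and decays exponentially. Thus $V\psi=f_1+f_2$ with $f_1\in\vartheta+\mathcal H$ and $f_2\in L^2(\mathbb R_+)$. By (B1), $\psi=UVU(f_1+f_2)$. The kernel of $UVU$ is
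$$\frac{e^{i(X^2+Z^2)/4}}{2\pi i}\operatorname{Re}\int_0^\infty e^{ir^2/2+ir(X+Z)/2}\,dr.$$
As $X+Z\to+\infty$, integration by parts shows that the integral is $2i/(X+Z)+O((X+Z)^{-3})$. For $X,Z>0$ the kernel is therefore $O((1+X+Z)^{-3})$. It remains square integrable on this quadrant after multiplication by $X$.

So $\psi_0=\psi-\vartheta$ satisfies $X\psi_0\in L^2(\mathbb R)$. Since $U^{-1}\psi=V\psi$, also $XU^{-1}\psi_0\in L^2$. The identity $UXU^{-1}=X+2i\partial_X$ now gives $\psi_0'\in L^2$.

*Step 2: $A=0$.* Consider
$$f=(V-1)\psi=(U^{-1}-1)\psi\in\mathcal H.$$
By the first expression, $f$ vanishes on the self-dual lattice $\sqrt{2\pi}\,\mathbb Z$. By the second, $\hat f(P)=\int fe^{-iPX}dX$ equals
$$(e^{iP^2}-1)\big(\hat\psi_0-P^{-2}\widehat{\vartheta''}\big).$$
Since $\hat\psi_0$ is continuous, $\hat f$ vanishes on the same lattice, except that $\hat f(0)=iA$. Thus
$$\sum_{r\in\mathbb Z}f(X+\sqrt{2\pi}\,r)=iA/\sqrt{2\pi}\qquad\text{for almost every }X.$$

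We must justify setting $X=0$, which is a borderline case of Poisson summation [17]. Average over $0<X<\delta$, and let $S_\delta=\sqrt{2\pi}\,\mathbb Z+[0,\delta]$. By Cauchy–Schwarz and the vanishing of $f$ on the lattice, the terms $|r|\le1/\delta$ contribute at most $C\|f'\|_{L^2(S_\delta)}$. The other terms contribute at most $C\|Xf\|_{L^2(S_\delta)}$. Both bounds tend to zero with $\delta$, so $A=0$.

*Step 3: $\psi=0$.* Now $\vartheta'$ is Schwartz, so the momentum is well defined:
$$\Pi(\psi)=\lim_{R\to\infty}\operatorname{Im}\int_{-R}^\infty\bar\psi\psi'=\operatorname{Im}\int\big(\bar\vartheta\vartheta'+2\bar\psi_0\vartheta'+\bar\psi_0\psi_0'\big).$$
Evolve both $\vartheta$ and $\psi_0$ by $U^s$. The last two terms are constant by unitarity. The first has derivative $-\int\partial_X|U^s\vartheta'|^2=0$. So $U$ preserves $\Pi$, whereas
$$\Pi(V\psi)=\Pi(\psi)-2\int X_+|\psi|^2.$$
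By (B1), $\psi$ must vanish for $X>0$. Then $U\psi=\psi$. As $U$ has no eigenvectors in $L^2$, we get $\psi'=0$, and hence $\psi=0$. ∎

Call a limit wave *outgoing* if $\Psi_q=b_qe^{-iP_qX}$ for all $q\ge1$.

**Lemma 2.** *An outgoing limit wave with constant $\Psi_0$ is zero.*

*Proof.* Convolve $\Psi$ in $X$ with a mollifier $\varrho$ of small support. Integrate the continuity equation $\partial_y|\Psi|^2=-\partial_X\operatorname{Im}(\bar\Psi\Psi_X)$ for the mollified function over $X>-1$, $|y|<1$. The slow and closed channels carry no current, so
$$\|\varrho*\psi\|^2_{\{X>-1\}}-\|\varrho*V\psi\|^2_{\{X>-1\}}=-2\sum_{q\ge1}P_q|b_q|^2|\hat\varrho(P_q)|^2.$$
As the mollifier shrinks, the left side tends to zero because $|V|=1$. By Fatou's lemma all $b_q$ vanish, and Lemma 1 applies. ∎

### 3. Proof of the Proposition

Suppose that (b) fails for some $\delta$ and every $Q$. Normalize the counterexamples by $\mathcal F=\ell$ and let $Q\to\infty$. Then $\mathcal F_{n-q}/\ell\to0$ for each $q\ge1$, so every subsequential limit wave vanishes by Lemma 1. Hence $\mathcal F_{n+q}/\ell\to0$ for each $q\ge0$. By (A7), $\sum_{j\ge n}\mathcal F_j=o(\ell)$, which is a contradiction.

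The choice $\delta=1/2$ in (b) gives the second bound in (a). The first was proved in Appendix A.

In (c), every subsequential limit is an outgoing limit wave with $\Psi_0=X-a$, where $a=-\lim u_n(0)/\ell$. By Lemma 2, applied to a difference, there is at most one outgoing limit wave with $\Psi_0'=1$. The waves of Sec. III A show that there is one. Its slow channel $X-a_*$ defines $a_*$, which does not depend on $J$ or on the sequence. ∎
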